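# On the distance from a Boolean threshold function to functions with small specification number

Claude

*Autonomous unpublished manuscript*

**Abstract.** The specification number of a threshold function of $n$ Boolean variables is the least number of points needed to distinguish it from all other threshold functions. It can be as small as $n+1$ and as large as $2^n$. We ask how far it can be lowered by changing a few values of the function while keeping it threshold. For large $n$, at most $3n^2\ln n$ changes always suffice to make it at most $2n$. The constant 2 is a barrier: for every $R\ge4$ there are functions for which $R$ changes leave it at least $2n-2\log_2R-O(\log\log R)$. In particular, some threshold functions need $\Omega(2^{n/2}/n^2)$ changes to reach the minimum $n+1$. We also show that $o(2^n)$ changes always reach the minimum.

*Keywords:* Boolean threshold function, specification number, essential points, Hamming distance

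## 1. Introduction

In the teaching model of Goldman and Kearns [8], a teacher identifies a function within a known class by revealing its values on a set of points. The least size of such a set is the *specification number* $\sigma(f)$. For threshold functions of $n$ Boolean variables, it ranges from $n+1$ to $2^n$ [10,2].

The class $\mathcal T_n$ of functions with $\sigma(f)=n+1$ contains the linear read-once functions that depend on all their variables [2], and other functions as well [11]. Lozin, Zamaraev, Zamaraeva and Zolotykh [12] developed operations that produce members of $\mathcal T_n$, and Anthony [1] recently analysed these operations geometrically. The average specification number is also understood. It is less than $2(n+1)$ by a theorem of Doliwa et al. [5]. Anthony [1] improved this to $2n$ using [7], and Xie [14] proved that it is $2n-o(1)$.

These results do not say where the functions with small specification number are located. The constant 0 has specification number $2^n$, yet changing one value gives $x_1x_2\cdots x_n\in\mathcal T_n$. Is every threshold function close to one that is easy to specify?

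Let $d(f,g)$ be the number of points where $f$ and $g$ differ. With $f$ and $g$ ranging over threshold functions of $n$ variables, define

$$\sigma_R(n)=\max_f\ \min_{g:\ d(f,g)\le R}\sigma(g),\qquad \rho(n)=\max_f\ \min_{g\in\mathcal T_n}d(f,g).$$

Our main result is that $\sigma_R(n)$ falls quickly to about $2n$ and then stays there for an exponentially long range of $R$. For large $n$ and $R\ge3n^2\ln n$,

$$2n-2\log_2R-O(\log\log R)\ \le\ \sigma_R(n)\ \le\ 2n. \tag{1}$$

Thus the bound $2n$, previously known on average, is met within polynomial distance of every threshold function. Moreover, $\sigma_R(n)=(2+o(1))n$ whenever $R/(n\log n)\to\infty$ and $R=2^{o(n)}$. The start of this range is optimal up to a logarithmic factor, since $\sigma_R(n)/n\to\infty$ when $R=o(n)$.

Section 2 collects preliminaries. The upper bounds on $\sigma_R(n)$ are proved in Section 3. The lower bounds are proved in Section 4, where we deduce that $\rho(n)=\Omega(2^{n/2}/n^2)$. In Section 5 we construct members of $\mathcal T_n$ with approximately prescribed weights and obtain $\rho(n)=o(2^n)$. Section 6 discusses the gaps that remain.

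## 2. Preliminaries

Let $B=\{0,1\}$. We write $|\mathbf x|$ for the number of ones in $\mathbf x$, $\mathbf e_i$ for a unit vector, and $\log$ for the binary logarithm.

### 2.1. Threshold functions and essential points

An affine function $G$ is *correct* for a Boolean function $g$ at $\mathbf x$ if either $G(\mathbf x)>0$ and $g(\mathbf x)=1$, or $G(\mathbf x)<0$ and $g(\mathbf x)=0$. It *represents* $g$ if it is correct at every point. The function $g$ is *threshold* if it has a representation.

A set of points *specifies* $g$ if no other threshold function agrees with $g$ on it. A point is *essential* for $g$ if changing the value of $g$ at that point alone gives a threshold function.

**Theorem 1** ([10,2]). *The essential points of a threshold function $g$ of $n$ variables specify it. Their number equals $\sigma(g)$ and is at least $n+1$.*

**Lemma 1.** *If $g$ is threshold and $g_{|x_j=1}$ is not constant, then $g$ has an essential zero and an essential one with $x_j=1$.*

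**Proof.** Let $G$ represent $g$, and suppose that no essential zero has $x_j=1$. Then $G+Mx_j$ is correct at all essential points for every $M>0$. For large $M$ it represents a function other than $g$, contrary to Theorem 1. For essential ones, use $G-Mx_j$. □

We use two further classical results. Recall that the *VC-dimension* of a class is the largest size of a set that it *shatters*, that is, on which it realizes all labellings.

**Theorem 2** (Chow [4]). *A threshold function is determined by the number of its ones and their vector sum.*

**Theorem 3** (Haussler, Littlestone and Warmuth [9]). *A class $\mathcal F$ of Boolean functions of VC-dimension at most $\delta$ contains at most $\delta|\mathcal F|$ unordered pairs at distance 1.*

### 2.2. An alternating linear read-once function

Let $\mathrm{alt}(\mathbf z)=1$ if $\mathbf z=\mathbf 0$ or the largest index $i$ with $z_i=1$ is even, and let $\mathrm{alt}(\mathbf z)=0$ otherwise. This threshold function is well known to need exponentially large weights (see, e.g., [3]). We need the following form of that fact.

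**Lemma 2.** *Suppose $\alpha+\sum_i(-1)^i\beta_iz_i$ represents $\mathrm{alt}$. Then $\beta_1>\alpha>0$ and all $\beta_i$ are positive. Moreover, $\beta_i>2^q\beta_1$ for all integers $q\ge0$ and $i\ge2q+3$.*

**Proof.** The points $\mathbf 0$ and $\mathbf e_1$ give $\beta_1>\alpha>0$. The point $\mathbf e_i+\mathbf e_{i-1}+\mathbf e_{i-3}+\cdots$ gives

$$\beta_i>\beta_{i-1}+\beta_{i-3}+\cdots-(-1)^i\alpha.$$

Put $s_j=\beta_1+\dots+\beta_j$. Adding the inequalities for $i$ and $i+1$ gives $\beta_{i+1}>s_{i-1}$. Hence all $\beta_i$ are positive and $s_{j+2}>2s_j$. For $i\ge2q+3$ we obtain $\beta_i>s_{2q+1}\ge2^q\beta_1$. □

## 3. Reducing the specification number to $2n$

Fix a threshold function $f$ of $n$ variables, and let $\mathcal N_r$ be the set of threshold functions within distance $r$ of $f$. Doliwa et al. [5] obtained their average bound from Theorem 3. We localize that argument by the standard device of growing a ball until it stops expanding. This takes few steps, because balls grow only polynomially in the radius.

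**Lemma 3.** $|\mathcal N_r|\le(r+1)^{n+2}$.

**Proof.** By Theorem 2, a threshold function $g$ is determined by the vector

$$\sum_{\mathbf x:\,g(\mathbf x)=1}(1,\,2x_1-1,\,\dots,\,2x_n-1).$$

Changing one value of $g$ changes every coordinate of this vector by $\pm1$. At distance exactly $j$ from $f$, each coordinate therefore has at most $j+1$ possible values. Hence $|\mathcal N_r|\le\sum_{j=0}^r(j+1)^{n+1}\le(r+1)^{n+2}$. □

**Lemma 4.** *The VC-dimension of $\mathcal N_r$ is at most $n+1$. It is at most $n$ if $(n+1)r<2^n$.*

**Proof.** By Radon's theorem, a shattered set is affinely independent. This proves the first statement.

Suppose $\mathcal N_r$ shatters $n+1$ points, and identify an affine function with its vector of values at these points. Each open orthant of $\mathbb R^{n+1}$ then contains a representation of a member of $\mathcal N_r$. These representations lie in no closed halfspace bounded by a hyperplane through the origin, so their non-negative combinations fill $\mathbb R^{n+1}$.

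Let $F$ represent $f$. By Carathéodory's theorem, $-F$ is a non-negative combination of at most $n+1$ of these representations. At every point of $B^n$, one of them has sign opposite to $F$. Each does so at no more than $r$ points, and so $2^n\le(n+1)r$. □

**Theorem 4.** *For all integers $n\ge1$ and $R\ge0$,*

$$\sigma_R(n)\le(n+1)\left(1+(R+2)^{(n+2)/(R+1)}\right).$$

*If $(n+1)(R+1)<2^n$, the factor $n+1$ can be replaced by $n$.*

**Proof.** The product of the ratios $|\mathcal N_{r+1}|/|\mathcal N_r|$ over $0\le r\le R$ is $|\mathcal N_{R+1}|$. By Lemma 3, for some $r\le R$ this ratio is at most $\lambda=(R+2)^{(n+2)/(R+1)}$.

Let $E(\mathcal F)$ be the number of unordered pairs at distance 1 in a class $\mathcal F$, and let $\delta$ be the VC-dimension of $\mathcal N_{R+1}$. By Theorem 1, $\sigma(g)$ is the number of threshold functions at distance 1 from $g$. For $g\in\mathcal N_r$, all of them lie in $\mathcal N_{r+1}$. Thus, by Theorem 3,

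$$\sum_{g\in\mathcal N_r}\sigma(g)\le E(\mathcal N_r)+E(\mathcal N_{r+1})\le\delta(1+\lambda)|\mathcal N_r|.$$

Some $g\in\mathcal N_r$ therefore has $\sigma(g)\le\delta(1+\lambda)$, and Lemma 4 completes the proof. □

For example, a single change lowers the worst case from $2^n$ to $O(n3^{n/2})$.

**Corollary 1.** *If $n$ is large and $R\ge3n^2\ln n$, then $\sigma_R(n)\le2n$. If $R/(n\log n)\to\infty$, then $\sigma_R(n)\le(2+o(1))n$.*

**Proof.** For $R=\lfloor3n^2\ln n\rfloor$ we have $\ln\lambda=(2/3+o(1))/n$. The second bound of Theorem 4 then equals $2n+2/3+o(1)$. The first statement follows because $\sigma_R(n)$ is an integer and is non-increasing in $R$. In the second statement, $\lambda\to1$. □

## 4. Functions that resist changes

Fix an integer $R\ge1$ and put

$$k=\lfloor\log(R+1)\rfloor+3,\qquad q=\lceil\log k\rceil,\qquad \ell=2q+4.$$

Note that $R+1<2^{k-2}$. Both constructions in this section have the form $f(\mathbf p,\mathbf y)=\varphi(\mathbf p)$, where $\varphi$ is threshold and $\mathbf y\in B^k$ consists of irrelevant variables.

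Call a point *frozen* if every threshold function within distance $R+1$ of $f$ agrees with $f$ there. If $g$ is threshold and $d(f,g)\le R$, then no frozen point is essential for $g$. Also, since $R<2^k$, the restriction $g_{|x_j=1}$ is non-constant whenever $\varphi_{|x_j=1}$ is.

**Lemma 5.** *Let $L(\mathbf p)+\sum_iu_i(2y_i-1)$ represent a function $g$ with $d(f,g)\le R+1$, and let $\mu=\max_i|u_i|$. Then the following hold.*

1. *$L$ represents $\varphi$.*
2. *$g(\mathbf p,\mathbf y)=\varphi(\mathbf p)$ whenever $|L(\mathbf p)|>k\mu$.*
3. *Suppose some restriction of $\varphi$ is $\mathrm{alt}(\mathbf z)$, with at least $\ell$ variables, and let $(-1)^i\beta_i$ be the coefficient of $z_i$ in $L$. Then $\beta_{\ell-1}>k\mu$ and $\beta_\ell>k\mu$.*

**Proof.** Fix a term of $\sum_iu_i(2y_i-1)$ with $|u_i|=\mu$. It equals $-\mu$ for at least half of all $\mathbf y$. By symmetry, the other terms have a non-positive sum for at least half of those. So the whole sum is at most $-\mu$ for at least $2^{k-2}>R+1$ vectors $\mathbf y$.

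Consequently $L(\mathbf p)>\mu$ at every one of $\varphi$, and similarly $L(\mathbf p)<-\mu$ at every zero. This proves (1). Statement (2) follows because the sum has absolute value at most $k\mu$. For (3), the points $\mathbf z=\mathbf 0$ and $\mathbf z=\mathbf e_1$ give $\beta_1>2\mu$, and we apply Lemma 2 with $2^q\ge k$. □

### 4.1. The barrier at $2n$

**Theorem 5.** *For all $n$ and all $R\ge1$, we have $\sigma_R(n)\ge2(n-k-2q-5)$. In particular, for $R\ge4$,*

$$\sigma_R(n)\ge2n-2\log R-4\log\log R-O(1).$$

**Proof.** Let $r=n-k-\ell-1=n-k-2q-5$. We may assume $r\ge1$. For $\mathbf x\in B^r$, $t\in B$ and $\mathbf z\in B^\ell$, define

$$\varphi(\mathbf x,t,\mathbf z)=\begin{cases}0,&|\mathbf x|=0,\\ t\vee\mathrm{alt}(\mathbf z),&|\mathbf x|=1,\\ 1,&|\mathbf x|\ge2.\end{cases}$$

If $H$ represents $t\vee\mathrm{alt}(\mathbf z)$, then $H+M(|\mathbf x|-1)$ represents $\varphi$ for large $M$. So $\varphi$ is threshold.

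We claim that all points with $|\mathbf x|\ge2$ are frozen. Take any $L$ and $\mu$ as in Lemma 5. Let $a_j$ and $\tau$ be the coefficients of $x_j$ and $t$ in $L$.

Since $L(\mathbf e_j,1,\mathbf z)>0$, we have $L(\mathbf e_j,0,\mathbf z)>-\tau$ for all $\mathbf z$. Taking $\mathbf z=\mathbf e_1$ shows that $\tau>0$. Next, the inequalities $L(\mathbf 0,1,\mathbf e_\ell)<0<L(\mathbf e_i,0,\mathbf 0)$ give $a_i>\tau+\beta_\ell>0$ for every $i$. Therefore, if $x_i=x_j=1$ with $i\ne j$, then

$$L(\mathbf x,t,\mathbf z)\ge a_i+L(\mathbf e_j,0,\mathbf z)>\beta_\ell>k\mu.$$

The claim follows from Lemma 5(2).

Now let $g$ be threshold with $d(f,g)\le R$. By Lemma 1, for every $j\in[r]$ it has an essential zero and an essential one with $x_j=1$. These points are not frozen, so both have $\mathbf x=\mathbf e_j$. Hence $\sigma(g)\ge2r$. □

Theorem 5 and Corollary 1 give the bounds (1) from the introduction, as well as the following.

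**Corollary 2.** *If $R/(n\log n)\to\infty$ and $\log R=o(n)$, then $\sigma_R(n)=(2+o(1))n$.*

**Corollary 3.** $\rho(n)=\Omega(2^{n/2}/n^2)$.

**Proof.** For large $n$, take $k=\lfloor n/2-2\log n\rfloor-6$ and $R=2^{k-2}-2$. Then $q\le\log n$, so Theorem 5 gives $\sigma_R(n)\ge n+2$. Thus $\rho(n)>R$. □

### 4.2. A sublinear number of changes

**Theorem 6.** *If $b$ and $R$ are positive integers and $n\ge(6b+16)R$, then $\sigma_R(n)\ge R\binom{2b}{b}$. In particular, $\sigma_R(n)\ge R\,2^{n/(6R)-4}$ for $1\le R\le n/22$.*

**Proof.** Let $r=3R$. The variables of $\varphi$ are $\mathbf x=(x_0,\dots,x_r)$, blocks $\mathbf v_1,\dots,\mathbf v_r\in B^{2b}$, and a vector $\mathbf z$ containing the remaining $n-k-1-r(2b+1)$ variables. Since $k\le4R$ and $q\le2R$, the vector $\mathbf z$ has at least $\ell$ coordinates. Write $\mathbf v=(\mathbf v_1,\dots,\mathbf v_r)$.

Set $\varphi=0$ if $\mathbf x=\mathbf 0$, and $\varphi=1$ if $|\mathbf x|\ge2$. In the remaining cases:

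- if $\mathbf x=\mathbf e_0$, then $\varphi=1$ exactly when $\mathbf v\ne\mathbf 0$ or $\mathrm{alt}(\mathbf z)=1$;
- if $\mathbf x=\mathbf e_j$ with $j\ge1$, then $\varphi=1$ exactly when $|\mathbf v_j|>b$ or $\mathbf v_i\ne\mathbf 0$ for some $i>j$.

If $H$ represents $\mathrm{alt}$ and $M$ is large, then $\varphi$ is represented by

$$H(\mathbf z)+\sum_{j=1}^rM^j\left(|\mathbf v_j|-(b+\tfrac12)x_j\right)+M^{r+1}(|\mathbf x|-1).$$

Take any $L$ and $\mu$ as in Lemma 5. For every unit vector $\mathbf e$ and every $j$,

$$L(\mathbf e_0,\mathbf e,\mathbf e_1+\mathbf e_{\ell-1})>0>L(\mathbf e_0,\mathbf 0,\mathbf e_1),\qquad L(\mathbf e_j,\mathbf 1,\mathbf 0)>0>L(\mathbf 0,\mathbf 1,\mathbf e_\ell).$$

By Lemma 5(3), all coefficients of $\mathbf x$ and $\mathbf v$ in $L$ therefore exceed $k\mu$. So a one of $f$ is frozen if it remains a one after some coordinate of $(\mathbf x,\mathbf v)$ is lowered. Likewise, a zero is frozen if it remains a zero after some such coordinate is raised. Every non-frozen point is thus of one of these types:

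- a one with $|\mathbf x|=2$ and $\mathbf v=\mathbf 0$;
- a one with $|\mathbf x|=1$ and at most one non-zero block;
- a zero with $(\mathbf x,\mathbf v)=(\mathbf 0,\mathbf 1)$ or $(\mathbf x,\mathbf v)=(\mathbf e_0,\mathbf 0)$;
- a zero with $\mathbf x=\mathbf e_j$ for some $j\ge1$, with $|\mathbf v_j|=b$, and with all other blocks equal to $\mathbf 0$ or $\mathbf 1$.

Say that a point *touches* $j\in[r]$ if $x_j=1$ or $\mathbf v_j\notin\{\mathbf 0,\mathbf 1\}$. A non-frozen point touches at most two indices.

Let $g$ be threshold with $d(f,g)\le R$. At least $r-2R=R$ indices are touched by no point where $f$ and $g$ differ. For such an index $j$, the function $g$ is symmetric in the variables of $\mathbf v_j$. By Lemma 1, it has an essential zero with $x_j=1$. This point is a non-frozen zero of $f$, so $\mathbf x=\mathbf e_j$ and $|\mathbf v_j|=b$. Permuting the block $\mathbf v_j$ gives $\binom{2b}b$ essential points with $\mathbf x=\mathbf e_j$. Summing over $j$ proves the first statement.

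For the second, take $b=\lfloor(n/R-16)/6\rfloor$ and use $\binom{2b}b\ge2^b$. □

The irrelevant variables in these examples can be removed at the cost of one change. Changing $f$ at an essential point gives a threshold function with an odd number of ones, and such a function depends on all its variables. The same lower bounds hold for it with $R-1$ permitted changes.

## 5. Approximation by functions with minimum specification number

### 5.1. Breaking ties

The operation of adding a variable [2,12] gives the new variable a dominant weight. The next theorem allows any number of variables to have prescribed weights, provided that a core of other variables can cancel them. For $c\ge2$ put

$$\ell(c)=2\lceil\log(4(c!)^2)\rceil+4=O(c\log c).$$

**Theorem 7.** *Let $c\ge2$ and $m\ge1$. Let $A$ be a non-constant affine function with integer coefficients whose zero set $Z$ in $B^c$ has affine dimension $c-1$. Let $a_1,\dots,a_m$ be integers such that $A$ takes each of the values $-a_1,\dots,-a_m$ and $-1-\sum_ia_i$ on $B^c$. Put*

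$$W=A(\mathbf z)+\sum_{i=1}^ma_ix_i,\qquad n=c+m+c\,\ell(c).$$

*Then some function $g(\mathbf z,\mathbf x,\mathbf y)\in\mathcal T_n$, where $\mathbf y\in B^{c\ell(c)}$, equals 1 wherever $W>0$ and 0 wherever $W<0$.*

**Proof.** Write $D=c!$ and $\ell=\ell(c)$. Choose a chain of faces of the convex hull of $Z$, of dimensions $0,\dots,c-1$. Let their vertex sets be $\{\mathbf z_0\}=Z_0\subset\dots\subset Z_{c-1}=Z$.

Put $A_0=1$. For $1\le j<c$, choose an affine function $A_j$ with integer coefficients that vanishes on $Z_{j-1}$, is positive on $Z_j\setminus Z_{j-1}$, and satisfies $|A_j|\le D$ on $B^c$. To obtain one, take a projection $\pi$ onto $j$ coordinates that is injective on the affine hull of $Z_j$. Then $A_j(\mathbf z)$ is, up to sign, the determinant whose rows are $(1,\pi\mathbf z)$ and the vectors $(1,\pi\mathbf p)$ for $j$ affinely independent points $\mathbf p\in Z_{j-1}$.

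Let $Y_j$ be the sequence $-y_{j,1},\,y_{j,2},\,-y_{j,3},\,\dots,\,y_{j,\ell}$. The list

$$A_0,\ Y_0,\ A_1,\ Y_1,\ \dots,\ A_{c-1},\ Y_{c-1},\ x_1,\ \dots,\ x_m,\ W$$

has $n+1$ members and is a basis of the space of affine functions. The *level* of a point is the last member that does not vanish there. Let $g=1$ exactly when that member is positive. A combination of the members with rapidly increasing coefficients represents $g$.

We will find one point in each level with the following property. Any affine function $G$ that is correct at this point and on all earlier levels is correct on the whole level. By induction, these $n+1$ points then specify $g$.

Expand $G$ in the basis, with coefficients $\alpha_j$, $\beta_{j,i}$, $\gamma_i$ and $\omega$ for $A_j$, $(-1)^iy_{j,i}$, $x_i$ and $W$. Put

$$S_j=\alpha_0+\dots+\alpha_j,\qquad C_j=\alpha_0A_0+\dots+\alpha_jA_j.$$

Let $P_j$ and $N_j$ be the sums of the coefficients $\beta_{j',i}$ with $j'\le j$ and with $i$ even and odd, respectively. We call $y_{j,i}$ even or odd according to $i$.

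*Growth of the coefficients.* As long as $G$ is correct on the successive levels, the coefficients $\alpha_j$ and $\beta_{j,i}$ reached so far are positive and satisfy

$$\alpha_j>2DS_{j-1}\quad(j\ge1),\qquad P_j,\,N_j>4D^2S_j. \tag{2}$$

Indeed, set $\mathbf z=\mathbf z_0$, and set to zero all of $\mathbf x$ and all of $\mathbf y$ outside an initial segment of $Y_j$. The restriction of $g$ is $\mathrm{alt}$. By Lemma 2, the $\beta_{j,i}$ are positive and $\beta_{0,1}>S_0>0$. The same lemma shows that both $\beta_{j,\ell-1}$ and $\beta_{j,\ell}$ exceed $4D^2\beta_{j,1}$.

For $j\ge1$, take $\mathbf z\in Z_j\setminus Z_{j-1}$ and $\mathbf x=\mathbf 0$. Setting just the odd variables of $Y_0,\dots,Y_{j-1}$ to 1 gives

$$\alpha_jA_j(\mathbf z)>N_{j-1}-DS_{j-1}>3D^2S_{j-1}.$$

Setting instead their even variables and $y_{j,1}$ to 1 gives

$$\beta_{j,1}>\alpha_j-DS_{j-1}+P_{j-1}>S_j.$$

This proves (2) by induction.

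By (2), $|C_j|\le DS_j$ on $B^c$, and $C_j$ orders $B^c$ lexicographically by the values of $(A_j,\dots,A_0)$. Hence the minimizers and maximizers of $C_j$ on any given set do not depend on $G$. We can now choose the points.

*Level $A_j$.* Level $A_0$ is a single point. For $j\ge1$, correctness on the level means that

$$\alpha_j>\frac{N_{j-1}-C_{j-1}(\mathbf z)}{A_j(\mathbf z)}\quad\text{for all }\mathbf z\in Z_j\setminus Z_{j-1}.$$

The denominators are integers between 1 and $D$, and $N_{j-1}>2D\cdot DS_{j-1}$. So the fraction is largest when $\mathbf z$ minimizes first $A_j$ and then $C_{j-1}$. Choose such a $\mathbf z$, with exactly the earlier odd variables equal to 1.

*Level $(-1)^iy_{j,i}$.* Here $\mathbf x=\mathbf 0$, $\mathbf z\in Z_j$, and the earlier variables of $\mathbf y$ are arbitrary. Among these earlier variables, set to 1 exactly those of parity opposite to $i$. Choose $\mathbf z$ minimizing $(-1)^iC_j$ on $Z_j$. This point minimizes $(-1)^iG$ on the level.

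For the remaining levels, drop the subscript $c-1$ and put $K=DS$. Then $|C|\le K$ and $P,N>8K$.

*Level $x_i$.* Assume inductively that $\gamma_{i'}>N-K>2K$ for all $i'<i$. Choose $\mathbf x=\mathbf e_i$, set exactly the odd variables to 1, and let $\mathbf z$ minimize $C$ subject to $A(\mathbf z)=-a_i$. This point minimizes $G$ on the level, because any other $\mathbf x$ adds more than $2K$. Correctness at this point gives $\gamma_i>N-K$.

*Level $W$.* Put $V=G-\omega W$ and $\Gamma=P+\sum_i\gamma_i$. Then $-N-K\le V\le\Gamma+K$ and $\Gamma>P+N-K$. Choose $\mathbf x=\mathbf 1$, set exactly the even variables to 1, and let $\mathbf z$ maximize $C$ subject to $A(\mathbf z)=-1-\sum_ia_i$.

This point maximizes $V$ among the points with $W=-1$, again because every $\gamma_i$ exceeds $2K$. If $G$ is correct there, it is correct wherever $W=-1$, and $\omega>\Gamma-K$. It follows that $G<3K-\Gamma<0$ wherever $W\le-2$, and that $G>\Gamma-N-2K>0$ wherever $W\ge1$. □

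### 5.2. The approximation theorem

We separate the large weights from the small ones and then round, as is customary in approximating threshold functions [13]. The least significant variables are reassigned to the core and to $\mathbf y$.

**Theorem 8.** $\rho(n)=O\!\left(2^n\,n^{-1/6}\sqrt{\log n}\right)$.

**Proof.** Let $n$ be large, and put $h=\lfloor n^{1/3}/\log n\rfloor$ and $\Lambda=\sqrt{2h\ln h}$. Probabilities refer to a uniformly random point of $B^n$.

Represent the given function $f$ by $w_0+\sum_iw_i\xi_i$, where $\xi_i=2x_i-1$ and $w_1,\dots,w_n$ are non-zero. Scale the representation so that $\sum_{i=1}^n\min(w_i^2,1)=h$. Let $I=\{i\ge1:|w_i|>1\}$, so that $|I|\le h$.

*An auxiliary form.* Choose an integer $s$ with $n/\Lambda\le2^s<2n/\Lambda$, and put $\kappa=\lceil3\Lambda^2\rceil+2$. Let $F$ be a linear form in $c'=6s+2\kappa$ Boolean variables. It has three variables with each of the coefficients $\pm2^i$ for $0\le i<s$, and $\kappa$ variables with each of the coefficients $\pm2^s$. Then $\mathbb EF=0$ and $\mathbb EF^2=O(n^2)$.

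For every integer $t$ with $|t|\le3\Lambda n$, the Boolean solutions of $F=t$ have affine dimension $c'-1$. To see this, note that binary expansion gives a solution leaving at least two variables of each coefficient unused. So differences of solutions include the indicator vectors of all sets of variables with coefficients $\{2^i,-2^i\}$ or $\{2^{i+1},-2^i,-2^i\}$. A linear form vanishing on all these vectors is a multiple of $F$.

*Discarding the smallest weights.* Put $c=|I|+c'=O(h\log n)$ and $p=c'+c\,\ell(c)=O(n/h)$. Let $J$ index the $p$ smallest of the numbers $|w_i|$, $i\ge1$. Then $J\cap I=\emptyset$ and $\sum_{i\in J}w_i^2\le ph/n=O(1)$.

Let $M=[n]\setminus(I\cup J)$. Negating variables preserves distances and the class $\mathcal T_n$, so we may assume that $|\sum_{i\in M}w_i|\le1$. Write

$$H=w_0+\sum_{i\in I}w_i\xi_i,\qquad T=\sum_{i\in M}w_i\xi_i,\qquad X=H+T.$$

For all $t\ge0$ we have $\Pr(|X|\le t)=O((1+t)/\sqrt h)$. If $|I|\ge h/2$, this is the Littlewood–Offord inequality of Erdős [6]. Otherwise $T$ has variance at least $h/2-O(1)$ and coefficients at most 1 in absolute value, so the Berry–Esseen theorem applies. By independence, every function $U$ of the variables in $J$ with $\mathbb EU^2=O(1)$ satisfies

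$$\Pr(|X|\le|U|+2)=O(h^{-1/2}). \tag{3}$$

Taking $U=\sum_{i\in J}w_i\xi_i$, we see that $X$ is correct for $f$ with probability $1-O(h^{-1/2})$.

*Rounding.* Consider the affine functions $H'$ on $B^I$ satisfying

- $H'=H$ wherever $|H|\le2\Lambda$;
- $H'\ge2\Lambda$ wherever $H>2\Lambda$;
- $H'\le-2\Lambda$ wherever $H<-2\Lambda$.

They form a non-empty polyhedron containing no line. Let $H'$ be a vertex of it. The points where $|H'|\le2\Lambda$ then affinely span $\mathbb R^I$.

Round the coefficients of $nH'$, written in the variables $x_i$, to the nearest integers, and call the result $\widetilde H$. Then $|\widetilde H|\le(2\Lambda+1)n$ on a spanning set of points. For $i\in M$, let $a_i$ be the integer nearest to $2nw_i$. Use $c'$ variables of $J$ as the variables of $F$, and the others as $\mathbf y$. Put

$$A=\widetilde H+F,\qquad W=A+\sum_{i\in M}a_ix_i.$$

We check the hypotheses of Theorem 7. The numbers $|a_i|$ and $|1+\sum_ia_i|$ are at most $3n$. Since $2\Lambda+4\le3\Lambda$, the function $A$ takes all the required values.

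Next, let $\Phi$ be an affine function vanishing on the zero set of $A$. By the property of $F$, its part in the variables of $F$ equals $\theta F$ for some $\theta$. Then $\Phi-\theta A$ depends only on the variables in $I$ and vanishes on the spanning set, so $\Phi=\theta A$. Thus the zero set has dimension $c-1$. Theorem 7 now gives a function $g\in\mathcal T_n$ that follows the sign of $W$.

*The error.* With $U=F/n$, we have $|W/n-(H'+T+U)|\le2$ everywhere. By Hoeffding's inequality, Chebyshev's inequality and (3), with probability $1-O(h^{-1/2})$,

$$|T|<\Lambda,\qquad |U|+2<\Lambda,\qquad |X|>|U|+2.$$

In that event, $H'+T$ either equals $X$, or has the sign of $X$ and absolute value greater than $\Lambda$. In both cases $W$ has the sign of $X$. Hence $d(f,g)=O(2^nh^{-1/2})$. □

## 6. Concluding remarks and open problems

We have determined $\sigma_R(n)$ asymptotically whenever $R/(n\log n)\to\infty$ and $R=2^{o(n)}$. At both ends of this range our bounds do not match.

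For $2\le R\le n/22$, Theorems 4 and 6 give

$$R\,2^{n/(6R)-4}\le\sigma_R(n)\le n\,2^{O(n\log R/R)}.$$

We do not know whether the logarithm in the exponent is needed. In particular, we do not know whether $O(n)$ changes always give specification number $O(n)$.

For exponentially large $R$, we have shown only that $\rho(n)$ lies between $\Omega(2^{n/2}/n^2)$ and $O(2^nn^{-1/6}\sqrt{\log n})$. It would be interesting to know whether Theorem 5 is asymptotically sharp, that is, whether $\sigma_R(n)=(2-2\gamma+o(1))n$ for $R=\lfloor2^{\gamma n}\rfloor$ and $0<\gamma<1/2$. We also leave open whether $\rho(n)=2^{n/2+o(n)}$.
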